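# Counting the Documents Behind a Ranked Search Interface Can Be Almost as Hard as Reconstructing Them

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the number of queries needed to estimate the size of a hidden data source. The interface accepts conjunctions of terms from a known dictionary, reports the exact number of matches, and returns only the $k$ top-ranked ones. For a source with at most $U$ documents and $V$ terms, $O(UV)$ queries are known to recover the entire document-term graph. We prove that, in the worst case, even a constant-factor estimate of the size needs $(UV)^{1-\gamma}$ queries. This holds for every $\gamma>0$ when $U$ is large, $V$ exceeds a suitable power of $\ln U$, and $k$ is at most a small fraction of $U$. Earlier lower bounds for approximation grew only as a small power of $U$. If the document degrees lie in a known interval whose ends have a fixed ratio $\kappa>1$, a random walk on queries achieves relative error $\epsilon$ with $V\epsilon^{-\theta-o(1)}$ queries, where $\theta=\pi/(2\arctan\kappa^{-1/2})$. No algorithm whose cost is polynomial in $V$ and independent of the corpus size has a smaller exponent.

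**Keywords** Hidden data source, size estimation, ranking bias, random walk, query complexity, inclusion-exclusion.

## 1 Introduction

A library catalogue, a news archive or a search engine usually shows its contents only through a search box. The number of documents behind the box is among the first things an outsider wants to know, and it has been estimated by queries since the early days of the web [11].

Wang, Liang and Lu [16] treat such a source as a bipartite graph of documents and terms, and advocate sampling documents in proportion to their degrees. Let $\tau$ be the number of edges and $|x|$ the degree of document $x$. For a sample $x_1,\dots,x_n$, their harmonic mean estimator of the average degree corresponds to the size estimator

$$\widehat N=\frac{\tau}{n}\sum_{i=1}^n\frac1{|x_i|}. \tag{1}$$

With a known dictionary of $V$ terms, one can choose a term in proportion to its frequency and then choose a uniform match, as in [9]. Equation 1 then has relative error $\epsilon$ after $O(V/\epsilon^2)$ requests, however large the corpus is.

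This sampling requires access to an arbitrary position in the list of matches. Many sources rank the matches and release only the first $k$. They often still accept several terms in one query and report the number of matches. These counts are unaffected by the ranking, and for a corpus of at most $U$ documents, $O(UV)$ of them determine the whole graph [14]. We ask whether the size alone can be obtained much more cheaply, and prove three results.

- In the worst case it cannot. A constant-factor estimate needs $(UV)^{1-\gamma}$ queries for every $\gamma>0$, provided that $U$ is large, $V$ is at least a suitable power of $\ln U$, and $k$ is at most a small fraction of $U$ (Theorem 1).

- The dependence on the corpus size disappears if the document degrees lie in a known interval $[L/\kappa,L]$. For fixed $\kappa>1$, a random walk that reads only counts needs $V\epsilon^{-\theta(\kappa)-o(1)}$ queries (Theorem 2), where
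$$\theta(\kappa)=\frac{\pi}{2\arctan(1/\sqrt\kappa)}. \tag{2}$$

- This exponent is optimal among algorithms whose cost is polynomial in $V$ and independent of the corpus size (Theorem 3).

Section 2 reviews earlier work. Section 3 defines the interface and the walk, Section 4 states the theorems, and Section 5 gives the intuition and the limitations. The proofs are in the appendix.

## 2 Related work

### 2.1 Size estimation by sampling

Pool-based estimators [3,1] measure the part of the corpus covered by a chosen pool of queries. Lu [13] studies the bias that ranking introduces into capture-recapture estimates. Dasgupta et al. [6,7] obtain estimates and samples from structured databases by splitting the matches according to the values of an attribute. For text, such a split needs negation, which conjunctions of keywords do not provide.

Chakrabarty, LaPorte and Seshadhri [5] estimate the number of hyperedges of a hypergraph, that is, of documents, with about $\sqrt V$ queries at constant accuracy. Their model supplies uniform random documents and access to every match. A ranked interface supplies neither.

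### 2.2 Size estimation from intersection counts

The corpus is the union of the match sets of the terms, and a count is the size of an intersection of these sets. Our problem with $k=0$ is therefore the adaptive form of the approximate inclusion-exclusion problem of Linial and Nisan [12].

The closest work is by Gao and Gao [8]. For $\epsilon\le1/5$ they show that the *logarithm* of the query complexity is, up to constant factors,

$$\log (V+1)+\min\left\{\log (U+1),\ V,\ \sqrt{V\log(1/\epsilon)}\right\},$$

and they give an analogous result for larger approximation factors. Their construction uses $U>Q^{72}$ elements to defeat $Q$ queries. For the *exact* size they prove the tight bound $\Theta(UV)$ when $U\le V$.

These results leave room for an estimator that costs, say, $V+\sqrt U$ queries, the order suggested by capture-recapture. Theorem 1 excludes every polynomial saving over reconstruction. Theorems 2 and 3 concern the ratio of degrees, which does not appear in these bounds.

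### 2.3 Origin of the techniques

Both of our lower bounds follow a plan used in [8]: two collections with matching low-order counts are hidden under a random table, and answer sequences are compared by translating the random part. The interpolation nodes in Lemma 1 are those of Bun and Thaler [4], also used in [8]. Equation 10 is a local correction identity in the spirit of [10], and Lemma 3 is a form of noiseless privacy [2].

The new steps for Theorem 1 are to hide a change using only the random bits of one column, against nearly as many queries as the column has bits, and then to make the algorithm pay for each column separately.

Descent guided by counts appears in [7]. The use of duality and the three-lines theorem to find a sharp exponent follows work on population recovery [15]. Random restriction of sparse polynomials, used for Theorem 3, is a standard tool that also appears in [8].

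## 3 Problem definition

As in [16], a data source is a bipartite graph $G=(D,T,E)$ of documents and terms. The dictionary $T$ is known, and $V=|T|$. We identify a document with the nonempty set $x\subseteq T$ of its terms. Different documents may have the same terms, so $D$ is a multiset. The unknown is $N=|D|\ge1$.

A *query* is a nonempty set $S\subseteq T$. The interface returns

$$c(S)=|\{x\in D:S\subseteq x\}|$$

and the contents of the $k$ highest-ranked matches, or of all matches if there are fewer. We allow $k=0$.

An algorithm may be adaptive and randomized. Its cost $Q$ is its maximum number of queries. It must succeed with probability at least $2/3$ for every admissible corpus and every ranking. Our lower bounds use only static rankings that put longer documents first. An estimate is *within a factor $K$* if $N/K\le\widehat N\le KN$.

The volume $\tau=\sum_t c(\{t\})=\sum_{x\in D}|x|$ costs $V$ queries. Hence the costs of estimating $N$ and the average document degree $\tau/N$ within a given factor differ by at most $V$.

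**Example 1 (Equal counts, different sizes)** *The corpora $\{ab,ac,bc\}$ and $\{a,b,c,abc\}$ have three and four documents. In both, every term has two matches and every pair of terms has one.*

When all degrees are at most $L$, we have $\sum_{t\in T}c(S\cup\{t\})=\sum_{x\supseteq S}|x|\le Lc(S)$. The following walk is therefore well defined. It may draw a term that is already in $S$.

**Algorithm 1: Random walk on queries**

```
Input:  degree bound L, parameter 0 < ρ < 1, all single-term counts
Output: lifetime J
draw t with probability c({t})/τ;  S = {t};  J = 1
loop
    query S ∪ {t} for every t in T
    draw t with probability ρ·c(S ∪ {t})/(L·c(S));
        with the remaining probability, return J
    S = S ∪ {t};  J = J + 1
end
```

## 4 Estimators and their cost

### 4.1 Arbitrary document degrees

**Theorem 1** *Fix $K\ge2$ and let $U\ge16K^2(k+1)$. Suppose that an algorithm of cost $Q$ estimates $N$ within a factor $K$ for every corpus with $V$ terms and $N\le U$.*

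*(a) For every $\gamma>0$ there is a constant $A=A(K,\gamma)$ such that, whenever $U\ge A$ and $V\ge(\ln U)^A$,*
$$Q\ge (UV)^{1-\gamma}.$$

*(b) If $V\ge U^a$ for a fixed $a>0$, then*
$$Q\ge UV\exp\left(-O(\ln^{2/3}(UV))\right).$$

*Proof* See Section 7.1.

Some lower bound on $V$ is necessary. By [8], $U^{o(1)}$ queries suffice when $V=o(\ln^2U)$. Table 1 compares the theorem with two richer interfaces. With negation, one simply adds up the counts of "$t_i$ and none of $t_1,\dots,t_{i-1}$".

**Table 1** Worst-case cost of a constant-factor estimate, in the range of Theorem 1(a)

| Interface with exact counts | Queries |
|---|---|
| Single terms, access to every match | $O(V)$ |
| Conjunctions with negation, top $k$ | at most $V$ |
| Conjunctions, top $k$ | between $(UV)^{1-\gamma}$ and $O(UV)$ |

### 4.2 Document degrees of bounded ratio

Suppose that all degrees lie in $[L/\kappa,L]$, and put $u_x=\rho|x|/L$. Algorithm 1 begins with the terms $t_1,\dots,t_j$ with probability $(\rho/L)^{j-1}c(\{t_1,\dots,t_j\})/\tau$. Summing over all sequences gives

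$$\Pr(J\ge j)=\frac{L}{\rho\tau}\sum_{x\in D}u_x^{\,j}\qquad(j\ge1). \tag{3}$$

The size $N$ is the missing power sum with $j=0$. To extrapolate to it, set

$$\sigma=1+\frac{\ln(8/\epsilon)}{\arctan(1/\sqrt\kappa)},\qquad \rho=1-\frac1\sigma,\qquad a=\frac\rho\kappa,$$

and define coefficients $f_j$ by

$$f(u)=\frac{\cos\left(\sigma\operatorname{artanh}\sqrt{(u-a)/(1-au)}\right)}{\cosh(\sigma\arctan\sqrt a)}=\sum_{j\ge0}f_ju^j. \tag{4}$$

Given the lifetimes $J_1,\dots,J_n$ of independent walks, the estimator is

$$\widehat N=-\frac{\rho\tau}{Ln}\sum_{i=1}^n\sum_{j=1}^{J_i}f_j. \tag{5}$$

**Theorem 2** *Let $L$ and $\kappa>1$ be known, let $0<\epsilon<1$, and suppose that all document degrees lie in $[L/\kappa,L]$. Equation 5 gives $|\widehat N-N|\le\epsilon N$ with probability at least $2/3$ at cost*
$$O\left(V\kappa\,(8/\epsilon)^{\theta(\kappa)}\ln^2(8/\epsilon)\right).$$

*Proof* See Section 7.2.

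**Theorem 3** *Fix $\kappa>1$, $\gamma>0$ and $k\ge0$. For every sufficiently small $\epsilon$ there are $L=O(\ln(1/\epsilon))$ and $V\le\epsilon^{-\gamma}$ with the following property. Every algorithm that achieves relative error $\epsilon$ on all corpora with $V$ terms and degrees in $[L/\kappa,L]$, with no bound on their size, has cost at least $\epsilon^{-\theta(\kappa)+\gamma}$.*

*Proof* See Section 7.3.

Since $\gamma$ is arbitrary, a cost of $V^{O(1)}\epsilon^{-\theta'}$ is possible for $\theta'>\theta(\kappa)$ and impossible for $\theta'<\theta(\kappa)$.

**Example 2 (The exponent)** *As $\kappa\to1$, the exponent tends to the usual sampling exponent $2$. We have $\theta(3)=3$, $\theta(10)\approx5.13$, and $\theta(\kappa)\sim\frac\pi2\sqrt\kappa$ for large $\kappa$. With access to every match, Equation 1 has exponent $2$ for all $\kappa$.*

## 5 Discussions

The corpus behind Theorem 1 has a background of long random documents and many small groups of short documents. The groups come in two versions that amplify Example 1. The versions differ greatly in size, but agree on all queries of at most $d$ terms. To tell them apart, an algorithm must find more than $d$ terms of one group.

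To learn which groups contain a term, the algorithm must subtract the background from the counts involving that term. We show that this takes almost $U$ queries for each term. The terms of a group are scattered through the dictionary, so the work must be repeated for almost $V$ terms, on a logarithmic scale, before any group is found.

The theorems concern guarantees over all corpora, and do not say that a typical collection is hard. They show that a cheap and reliable estimator must assume something about the ranking or the documents. Bounded degree ratio is one such assumption, but it helps in practice only for small $\kappa$. The Reuters degrees reported in [16] range from 6 to 1659, which gives $\theta\approx26$. The walk also relies on exact counts. Finally, Theorem 3 uses very large corpora with repeated term sets, and does not determine the best joint dependence on $V$ and $\epsilon$.

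## 6 Conclusions

With access to every match, the size of a data source can be estimated at a cost independent of that size. Under a return limit, and for all but very small dictionaries, the worst-case cost is almost that of recovering the entire graph, even with exact counts and arbitrarily long conjunctions. A bound on the heterogeneity of the document degrees restores independence from the size, and a random walk on queries then attains the optimal accuracy exponent.

## 7 Appendix

Auxiliary symbols are local to each proof, and $[n]=\{1,\dots,n\}$. The input distributions in the lower bounds do not depend on the algorithm. We may therefore fix its coins when comparing answer sequences. We extend it arbitrarily to impossible answers, keeping its query budget.

### 7.1 Proof of Theorem 1

Let $\lambda=\ln(UV)$. We show that a sufficiently large absolute constant $C$ has the following property. If $\lambda\ge C$, $d$ is even, $2\le d\le\lambda$, and $V\ge(K\lambda e^{\lambda/d})^C$, then

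$$Q\ge UV/\Gamma^C,\qquad\text{where }\ \Gamma=(K\lambda)^d\exp\left(\lambda/d+\sqrt{d\lambda}\right). \tag{6}$$

For (a), take $d\sim\gamma\lambda/(2C\ln\lambda)$. Then $\Gamma^C=e^{(\gamma/2+o(1))\lambda}$, and the condition on $V$ asks for a fixed power of $\lambda$. For (b), take $d\sim\lambda^{1/3}$.

First we note that $Q\ge V/3$. Take a corpus of $k+1$ copies of $T$, and compare it with the same corpus followed by $U-k-1$ copies of $\{t\}$, for a uniform term $t$. Only the query $\{t\}$ distinguishes them, and it must be asked with probability at least $1/3$.

This proves (6) if $U\le\Gamma^{C-1}$. So assume that $U>\Gamma^{C-1}$ and, for a contradiction, that $Q<UV/\Gamma^C$. Below, exponents written $O(1)$ are absolute and independent of $C$. In particular, every quantity $\Gamma^{O(1)}$ is smaller than $U$.

#### 7.1.1 Two corpora

**Lemma 1** *There are $q=O(K^2d^2)$ and multisets $\mathcal P_0,\mathcal P_1$ of nonempty subsets of $[q]$ with the same count for every $S$ of size $1\le|S|\le d$, such that $0<4K^2|\mathcal P_0|\le|\mathcal P_1|\le2q^{3d}$.*

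*Proof* Let $b=\lceil56K^2\rceil$, take a prime $q\in[bd^2,2bd^2]$, and identify $[q]$ with $\mathbb F_q$. For $j\in[q]$, let $\mathcal R_j$ consist of the $q^d$ sets $\{t:g(t)\in[j]\}$, where $g$ ranges over polynomials of degree less than $d$.

Any $d$ values of a random $g$ are independent and uniform. Hence a set $S$ with $|S|\le d$ has count $q^d(j/q)^{|S|}$ in $\mathcal R_j$. The size of a random member has mean $j$ and second moment at most $j^2+j$, so at least half of the members are nonempty.

Take the nodes $j_0=1$ and $j_i=bi^2$ for $i\in[d]$, with Lagrange weights $\omega_i=\prod_{l\ne i}j_l/(j_l-j_i)$. Then $\sum_i\omega_i=1$ and $\sum_i\omega_ij_i^n=0$ for $n\in[d]$. Moreover $\omega_0\ge1$, and

$$|\omega_i|=\frac{2(d!)^2}{(bi^2-1)(d-i)!(d+i)!}\quad(i\ge1),\qquad\text{so}\quad\sum_{i\ge1}|\omega_i|\le\frac7b.$$

The weights have the common denominator $\Omega=(2d)!\prod_{i=1}^d(bi^2-1)\le q^{2d}$. Put $\Omega|\omega_i|$ copies of $\mathcal R_{j_i}$ into $\mathcal P_1$ if $\omega_i>0$ and into $\mathcal P_0$ otherwise, and delete the empty sets. The counts agree, and

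$$\Omega q^d/2\le|\mathcal P_1|\le2\Omega q^d,\qquad 0<|\mathcal P_0|\le7\Omega q^d/b.\qquad\square$$

Set

$$r=\lceil\sqrt{d\lambda}\rceil,\qquad p=r^{-1}e^{-3\lambda/r},\qquad M=\lfloor U/(16K^2r)\rfloor.$$

Then $rp<1/2$, and $2^{d+r}$, $p^{-d}$ and $q^d$ are all at most $\Gamma^{O(1)}$. Fix disjoint sets $T_1,\dots,T_q\subseteq T$ of size $\lfloor V/q\rfloor$. For $b\in\{0,1\}$, the corpus $D_b$ has three parts.

1. There are $k$ copies of $T$, ranked first. They fill every result list.
2. The *background* has $M$ rows of each class $i\in[r]$. A row of class $i$ contains each term with probability $ip$, and all entries are independent. Each nonempty row is a document.
3. There are $\lfloor U/(2|\mathcal P_1|)\rfloor$ independent *groups*. A group chooses $Z=\{z_1,\dots,z_q\}$, with the $z_i$ independent and uniform in $T_i$. It contributes the image of $\mathcal P_b$ under $i\mapsto z_i$.

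Both corpora use the same random choices. They always satisfy

$$|D_0|\le U/(4K^2),\qquad U/3\le|D_1|\le U. \tag{7}$$

No estimate is within a factor $K$ of both sizes.

Call $S$ a *hit* if $|S|>d$ and $S\subseteq Z$ for some group. Let $\tilde c(S)$ count the matches in the background and, only when $|S|\le d$, the matches in the groups. Unless $S$ is a hit, both corpora answer $k+\tilde c(S)$. It thus suffices to show that the algorithm, run on the answers $k+\tilde c$, asks a hit with probability less than $1/3$.

#### 7.1.2 Removing long queries

Put $h=\lceil4\lambda\rceil>d$ and $\delta=e^{-\lambda^2}$. We simulate the algorithm with three operations.

- A *count* returns $\tilde c(S)$ for a set with $|S|\le h$.
- A *list* returns the indices of the background rows containing a set with $|S|=h+1$.
- A *probe* tells whether a given row contains a given term.

An operation *touches* the terms that it names. Except with probability $V^h(U2^{-h})^h\le\delta/3$,

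$$\text{every set of $h$ terms lies in at most $h$ background rows.} \tag{8}$$

A query with $|S|\le h$ is answered by a count. For a longer query, the simulator lists the rows containing the first $h+1$ terms of $S$. In each listed row it scans $S$ until a term is missing, probing only entries that it has not probed before. This determines $\tilde c(S)$.

Under (8), at most $hQ$ probes are negative. To bound the positive probes, fix the groups. A run satisfying (8) is determined by recording, for each query, either a count or at most $h$ pairs consisting of a row and its first missing term, if any. There are at most $e^{2\lambda hQ}$ records. A record with more than $4\lambda hQ$ positive probes prescribes that many distinct entries to be one, and so has probability at most $2^{-4\lambda hQ}$.

Consequently the simulation uses at most $Q'=20\lambda^2Q$ operations, except with probability $2\delta$. We abort it before it exceeds $Q'$. If it is not aborted and the algorithm asks a hit, then some count or list is performed on a hit.

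#### 7.1.3 One extra match is hard to notice

**Lemma 2** *Let $a_1,\dots,a_m$ be independent copies of a random vector in $\{0,1\}^f$, and let $w_1,\dots,w_m$ be fair bits independent of them and of each other. Put $Y_n=\sum_{j\le n}w_ja_j$, and let $g_n$ be the law of $Y_n$ given $a_1,\dots,a_n$. For $0<\xi<1$, let $b_n$ be the probability, over a fresh copy $a$ and a uniform sign, that*
$$g_n(Y_n\pm a)<(1-\xi)g_n(Y_n).$$
*For every $\Lambda>0$, with probability at least $1-3e^{-\Lambda}$,*
$$\sum_{n=0}^{m-1}b_n\le100\,\xi^{-2}\left(\Lambda+f\ln(m+1)\right).$$

*Proof* Let $\phi_n=g_n(Y_n+(2w_{n+1}-1)a_{n+1})/g_n(Y_n)$. Then $g_{n+1}(Y_{n+1})=g_n(Y_n)(1+\phi_n)/2$, and hence

$$g_m(Y_m)=\prod_{n<m}\frac{1+\phi_n}{2}.$$

Condition on all the $a_j$ and on $Y_m$, and expose the bits in reverse order. When $w_{n+1}$ is exposed, $Y_{n+1}$ is known, so the value that occurs has conditional probability $\pi_n=1/(1+\phi_n)$. The number

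$$\rho_n=\sqrt{\pi_n/2}+\sqrt{(1-\pi_n)/2}$$

is the same for both values of the bit, and it is the conditional mean of $(2\pi_n)^{-1/2}$. Therefore $\mathbb E[\sqrt{g_m(Y_m)}/\prod_n\rho_n]=1$. Also $\mathbb E[1/g_m(Y_m)]\le(m+1)^f$, since $Y_m$ has at most that many values. Applying Markov's inequality to both, we obtain, with probability at least $1-2e^{-\Lambda}$,

$$\prod_n\rho_n^{-2}\le e^{3\Lambda}(m+1)^f.$$

Now $\rho_n^2=1-(1-\sqrt{\phi_n})^2/(2+2\phi_n)$. This is at most $1$, and at most $1-\xi^2/16$ when $\phi_n<1-\xi$. The number $B$ of such indices thus satisfies $B\le16\xi^{-2}(3\Lambda+f\ln(m+1))$.

Finally, expose the pairs $(a_j,w_j)$ in forward order. The conditional probability of $\phi_n<1-\xi$ is $b_n$, so $\mathbb E\exp(\frac12\sum_nb_n-B)\le1$. Hence $\sum_nb_n\le2B+2\Lambda$, except with probability $e^{-\Lambda}$. $\square$

Put $R=|\mathcal P_1|q^d$ and $\eta=1/(4qR)$, so that $1/\eta\le\Gamma^{O(1)}$.

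**Lemma 3** *There is an integer $Q_0\ge U/\Gamma^{O(1)}$ with the following property. Fix $t\in S^*\subseteq T$ with $|S^*|\le d$. Consider a deterministic procedure that operates on the background alone and never makes more than $Q_0$ operations touching $t$. Let $P$ be its acceptance probability, and let $P^\pm$ be that probability when the answer to the count of $S^*$ is changed by $\pm1$. Then*
$$P^\pm\ge(1-\eta)P-\delta.$$

*Proof* Put $s=2^{d+r}$, $m=\lfloor pM/(2s)\rfloor$ and $\xi=\eta/(3s)$. Let $Q_0$ be the largest integer for which

$$\beta=\frac{400\lambda hQ_0}{\xi^2m}\quad\text{satisfies}\quad 2sp^{-d}\beta\le\frac\eta3. \tag{9}$$

Then $Q_0\ge U/\Gamma^{O(1)}$ and $hQ_0\le m$.

*Layers.* In a row $j$ of class $i$, write the entry for $t$ as $v_jw_j$. Here $v_j$ is a bit of mean $2ip$ and $w_j$ is an independent fair bit. Let $x_j\subseteq T\setminus\{t\}$ be the rest of the row. Every class has at least $pM$ rows with $v_j=1$, except with probability $re^{-pM/4}\le\delta/3$. Fix such a $v$.

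Let $S'=S^*\setminus\{t\}$. For every pair $\alpha=(W,I)$ with $W\subseteq S'$ and $\emptyset\ne I\subseteq[r]$, reserve a *layer* of $2m$ rows of class $|I|$ with $v_j=1$. There are at most $s$ layers, and we choose them disjoint.

*Cells.* Suppose that $x=(x_j)$ is given and satisfies (8) for sets avoiding $t$. Operations not touching $t$ then have known answers. A list or probe touching $t$ is determined by at most $h$ bits $w_j$, and we append these bits to its answer. Each sequence of answers now occurs exactly on a *cell*

$$\Big\{w:\ \sum_jv_jw_j\,a(x_j)=y,\ \ (w_j)_{j\in J}=u\Big\},\qquad a(z)=(\mathbf 1[S\subseteq z])_{S\in F}.$$

Here $F$ consists of at most $Q_0$ subsets of $T\setminus\{t\}$, each of size less than $h$, and $|J|\le hQ_0$. When the count of $S^*$ is changed by $\pm1$, the same sequence occurs exactly on the *shifted cell*, in which $y$ is replaced by $y\mp\Delta$, with $\Delta=(\mathbf 1[S=S'])_{S\in F}$.

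*Typical backgrounds.* There are at most $e^{2\lambda hQ_0}$ possible pairs $(F,J)$. For each pair and each layer, apply Lemma 2 to the first $m$ rows of the layer outside $J$, with $a_j=a(x_j)$ and $\Lambda=3\lambda hQ_0$. In this step $x$ is random and unconditioned. By a union bound, except with probability $3se^{-\lambda hQ_0}\le\delta/3$, every one of these applications gives $\frac1m\sum_nb_n\le\beta$. In that case call $(x,w)$ *typical*.

*An identity.* Independently put each term outside $S^*$ into one of the sets $B_1,\dots,B_r$, with probability $p$ each, or into none. For $\alpha=(W,I)$, let

$$z_\alpha=W\cup\bigcup_{i\in I}B_i,\qquad \varsigma_\alpha=(-1)^{|S'\setminus W|+|I|+1}.$$

For each fixed $F$, we claim that with probability at least $1-\eta/3$,

$$\sum_\alpha\varsigma_\alpha\,a(z_\alpha)=\Delta. \tag{10}$$

Indeed, coordinate $S$ of the sum factors into a sum over $W$ and a sum over $I$. The first equals $\mathbf 1[S'\subseteq S]$. The second equals $\mathbf 1[S\subseteq S']$, unless $S\setminus S'$ lies in $\bigcup_iB_i$ and meets every $B_i$. This exception needs at least $r$ terms, so its probability is at most $(rp)^r=e^{-3\lambda}$. The claim follows because $Q_0e^{-3\lambda}\le\eta/3$.

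The set $z_\alpha$ is distributed as a row $x_j$ of its layer conditioned on $x_j\cap S'=W$. Its law is therefore at most $p^{-d}$ times the law of that row.

*Comparison.* Fix $x$ and a cell, and hence its pair $(F,J)$. For every layer, choose $n_\alpha$ uniformly from $\{0,\dots,m-1\}$, independently of everything else. Let $Y_\alpha$ be the sum of $w_ja(x_j)$ over the first $n_\alpha$ rows of the layer outside $J$, and let $g_\alpha$ be its law given $x$ and $n_\alpha$. Let $\mathcal E$ be the event that (10) holds and

$$g_\alpha\left(Y_\alpha\mp\varsigma_\alpha a(z_\alpha)\right)\ge(1-\xi)g_\alpha(Y_\alpha)\quad\text{for all }\alpha.$$

For fixed $n_\alpha$ and $B_i$, the variables $Y_\alpha$ and the remaining bits are independent, and they determine membership in the cell. If (10) holds, translating each $Y_\alpha$ by $\mp\varsigma_\alpha a(z_\alpha)$ maps their values in the cell injectively to values in the shifted cell. Hence

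$$\Pr(\text{shifted cell}\mid x)\ge(1-\xi)^s\Pr(\text{cell and }\mathcal E\mid x).$$

Now average over the $n_\alpha$ and $B_i$. For each fixed typical $(x,w)$, the event $\mathcal E$ fails with probability at most $\eta/3+2sp^{-d}\beta\le2\eta/3$. The factor $2$ accounts for the prescribed sign. Since $(1-\xi)^s\ge1-\eta/3$,

$$\Pr(\text{shifted cell}\mid x)\ge(1-\eta)\Pr(\text{cell and typical}\mid x).$$

Sum over the accepting answer sequences and average over $x$ and $v$. The three exceptional events have total probability at most $\delta$. $\square$

#### 7.1.4 No group is found

Let the simulator *mark* a term just before the $(Q_0+1)$-st operation that touches it. Simultaneous marks are made one at a time in a fixed order. At most $(h+1)Q'/Q_0$ terms are marked, so the marked fraction of any $T_i$ is at most

$$\chi=\frac{2q(h+1)Q'}{Q_0V}\le\Gamma^{O(1)-C}.$$

Consider one group $Z$, and fix all the others. For $A\subseteq[q]$, let $\Pr_A$ denote probability in the experiment where this group contributes to $\tilde c(S)$ only if $S\subseteq\{z_i:i\in A\}$. The actual simulation is $\Pr_{[q]}$. Under $\Pr_A$, the terms $z_i$ with $i\notin A$ are independent of the run and of the other terms of $Z$.

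Suppose that, for each fixed $Z$, an event $E$ is decided by the time of the first marking of a term $z_i$ with $i\in A\triangle A'$, or by the end of the run if there is none. Then

$$\Pr\nolimits_A(E)\le2\Pr\nolimits_{A'}(E)+\delta',\qquad\delta'=2qR\delta. \tag{11}$$

To see this, fix $Z$ and stop the simulator at that marking. Adding or removing one index $i$ amounts to at most $R$ unit changes, all in counts of sets that contain $z_i$ and have at most $d$ terms. Lemma 3 applies to each change, with all other group contributions built into the procedure. There are at most $qR$ changes, and $(1-\eta)^{qR}\ge3/4$. Averaging over $Z$ gives (11).

*Many marked terms.* For distinct $i_1,\dots,i_n$, let $u_n$ be the probability under $\Pr_{\{i_1,\dots,i_n\}}$ that $z_{i_1},\dots,z_{i_n}$ are marked in this order, with $u_0=1$. Remove $i_n$ using (11). The term $z_{i_n}$ then becomes independent of the run, so $u_n\le2\chi u_{n-1}+\delta'$. It follows that $u_n\le(2\chi)^n+2\delta'$.

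The event that these are the *first* $n$ marked terms of $Z$, in this order, is decided by the time any other term of $Z$ is marked. By (11), its actual probability is at most $2u_n+\delta'$. Thus at least $d/2$ terms of $Z$ are marked with probability at most

$$2(2q\chi)^{d/2}+5q^{d/2}\delta'. \tag{12}$$

*Few marked terms.* For $|A|<d/2$, let $E_A$ be the event that a count or list is performed on a subset of $Z$ of size greater than $d$, before any $z_i$ with $i\notin A$ is marked. Such a subset contains more than $d/2$ of the terms $z_i$ with $i\notin A$. By independence, $\Pr_A(E_A)\le Q'(2q/V)^{d/2}$. Applying (11) and summing over $A$, the actual probability that some $E_A$ occurs is at most

$$2Q'(2q^2/V)^{d/2}+q^{d/2}\delta'. \tag{13}$$

An operation on a hit inside $Z$ falls under (12) or (13). For large $C$, both $2q\chi$ and $2q^2/V$ are at most $e^{-8\lambda/d}$, while $Q'\le e^\lambda$ and $q^{d/2}\delta'\le e^{\lambda-\lambda^2}$. The two bounds therefore add up to at most $e^{-2\lambda}$.

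There are at most $U$ groups. Including the chance of an abort, the algorithm asks a hit with probability at most $e^{-\lambda}+2\delta<1/3$. By (7), its success probabilities on $D_0$ and $D_1$ add up to less than $4/3$. This contradiction proves (6). $\square$

### 7.2 Proof of Theorem 2

The map $u\mapsto(u-a)/(1-au)$ preserves the open unit disk, and $\operatorname{artanh}$ maps that disk to the strip $|\operatorname{Im}z|<\pi/4$. Since $\operatorname{artanh}$ is odd and $\cos$ is even, the choice of square root in (4) does not matter. Thus $f$ is analytic in the disk, its coefficients are real, and $f(0)=1$.

By concavity of the arctangent,

$$\sigma\arctan\sqrt a\ge\sigma\rho\arctan(1/\sqrt\kappa)=\ln(8/\epsilon).$$

The denominator in (4) is therefore at least $4/\epsilon$. On $[a,1)$ the argument of the cosine is real, so $|f|\le\epsilon/4$ there. On the whole disk,

$$|f|\le(\epsilon/4)e^{\sigma\pi/4}\le H:=\epsilon(8/\epsilon)^{\theta(\kappa)/2}.$$

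Parseval's identity gives $\sum_jf_j^2\le H^2$.

Let $X=-(\rho\tau/L)\sum_{j=1}^Jf_j$ be the estimate from one walk. By (3), $\mathbb EX=N-\sum_{x\in D}f(u_x)$. Every $u_x$ lies in $[a,\rho]$, so the bias is at most $\epsilon N/4$.

Each step survives with probability at most $\rho$, so $\mathbb EJ\le\sigma$. Since $\tau\le NL$, the Cauchy–Schwarz inequality gives $\mathbb EX^2\le N^2H^2\sigma$. Take $n=\lceil24\sigma(8/\epsilon)^{\theta(\kappa)}\rceil$ walks. By Chebyshev's inequality, their average is within $\epsilon N/2$ of its mean with probability at least $5/6$.

After the initial $V$ queries, a walk costs $VJ$ queries. Abort if the walks would use more than $6nV\sigma$ queries in total, which has probability at most $1/6$. Finally, $\sigma=O(\sqrt\kappa\ln(8/\epsilon))$, which gives the stated cost. $\square$

### 7.3 Proof of Theorem 3

Write $\theta=\theta(\kappa)>2$. We may assume $\gamma<\theta-2$. Put $Q=\lceil\epsilon^{-\theta+\gamma}\rceil\ge\epsilon^{-2}$. Choose a constant $a\in(1/\kappa,1)$ close to $1/\kappa$ and a small constant $\zeta>0$ such that

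$$\epsilon_1=\epsilon^{1-\zeta}\quad\text{and}\quad\delta=\epsilon_1^{\pi/(4\arctan\sqrt a)}\quad\text{satisfy}\quad\delta^2\le\epsilon^{\theta-\gamma/2}.$$

Then $\delta=o(\epsilon_1)$ and $\delta\sqrt Q=O(\epsilon^{\gamma/4})$.

Choose $L=\Theta(\ln(1/\epsilon))$ with $\Pr(\mathrm{Bin}(L,a)<L/\kappa)\le\delta$. Fix an integer $r>2\theta/\gamma$, and let $V=\lceil L^7Q^{1/r}\rceil\le\epsilon^{-\gamma}$. The notation $\tilde O$ hides fixed powers of $L$.

Let $\mathcal X$ be the family of subsets of $T$ with size in $[L/\kappa,L]$. Let $p_i$ be the probability that a uniform $L$-set contains $i$ given terms. Queries of more than $L$ terms have no matches and can be ignored.

#### 7.3.1 A change of size that barely changes the counts

We claim that there is a signed measure $\nu_0$ on $[a,1]$, of total variation at most $1$, whose moments of orders $0,\dots,L$ are each within $\delta$ of $(\epsilon_1,0,\dots,0)$.

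Otherwise, separating this point from the compact convex set of moment vectors enlarged by $[-\delta,\delta]^{L+1}$ gives a real polynomial $g=\sum_i g_iu^i$ with

$$g(0)=1,\qquad\max_{[a,1]}|g|+\delta\sum_i|g_i|<\epsilon_1.$$

Consider $g\big((\tanh^2z+a)/(1+a\tanh^2z)\big)$ on the strip $0\le\operatorname{Im}z\le\pi/4$, where $|\tanh z|\le1$. The supremum of its modulus is less than $\epsilon_1$ on the real line and less than $\epsilon_1/\delta$ on the strip. Its value at $z=i\arctan\sqrt a$ is $1$. Hadamard's three-lines theorem gives $1<\epsilon_1\delta^{-(4/\pi)\arctan\sqrt a}=1$, a contradiction.

Let $\mu_u$ be the law of a set obtained from a uniform $L$-set by keeping each term independently with probability $u$. Then $\mu_u\{x:x\supseteq S\}=p_{|S|}u^{|S|}$. For $u\ge a$, the conditional probability of $x\notin\mathcal X$ given $x\supseteq S$ is at most $\delta$. Restrict $\int\mu_u\,d\nu_0(u)$ to $\mathcal X$, and perturb it slightly to make it rational. The resulting signed measure $\nu$ satisfies

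$$\|\nu\|_1\le2,\qquad\nu(\mathcal X)\ge\epsilon_1/2,\qquad|\nu\{x:x\supseteq S\}|\le3\delta p_{|S|}\quad(S\ne\emptyset). \tag{14}$$

#### 7.3.2 Few queries cannot cancel each other

Let $\mu$ choose a size uniformly from $\{L-2r,\dots,L\}$ and then a uniform set of that size. For small $\epsilon$ it is supported on $\mathcal X$. Call a function $f(x)=\sum_{S\in F}\alpha_S\mathbf 1[S\subseteq x]$ *sparse* if $F$ is a family of at most $Q$ queries. We show that every sparse $f$ satisfies

$$W:=\sum_{S\in F}|\alpha_S|p_{|S|}\le\tilde O(1)\,\mathbb E_\mu|f|. \tag{15}$$

Let $R$ be a uniform $L$-set. A member $S\subseteq R$ of $F$ is *good* if $|S'\setminus S|\le r$ for every member $S'\subseteq R$ of $F$, and *bad* otherwise. Given $S\subseteq R$, it is bad with probability at most $Q(L/V)^r\le L^{-6r}$. Two good sets differ in at most $2r$ terms, so there are at most $(L+1)^{2r}$ of them.

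For a good $S$, define

$$\Lambda_S(f)=\sum_{\substack{Y\subseteq S\\|Y|\le r}}\ \sum_{\substack{Z\subseteq R\setminus S\\|Z|\le r}}\ \sum_{Y'\subseteq Z}(-1)^{|Y|+|Z\setminus Y'|}f\big(R\setminus(Y\cup Y')\big).$$

Apply this to $\mathbf 1[S'\subseteq x]$ for a good $S'$. Since $|S\setminus S'|\le r$, the sum over $Y$ gives $\mathbf 1[S\subseteq S']$. The sum over $Y'$ gives $(-1)^{|Z|}\mathbf 1[Z\subseteq S']$. Since $|S'\setminus S|\le r$, the sum over $Z$ then gives $\mathbf 1[S'\subseteq S]$. Thus $\Lambda_S$ extracts $\alpha_S$ from the good part of $f$, using at most $2^r(L+1)^{2r}$ evaluations.

Let $m(R)$ be the maximum of $|f(x)|$ over $x\subseteq R$ with $|x|\ge L-2r$. For large $L$ we obtain

$$\sum_{S\text{ good}}|\alpha_S|\le L^{5r}\Big(m(R)+\sum_{S\text{ bad}}|\alpha_S|\Big).$$

Taking expectations gives $(1-L^{-6r})W\le L^{5r}\,\mathbb Em(R)+L^{-r}W$. Bounding the maximum by a sum gives $\mathbb Em(R)\le(2r+1)L^{2r}\,\mathbb E_\mu|f|$. This proves (15).

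#### 7.3.3 Masking documents

Choose $n=O(L^2)$ such that every atom of $\mu$ has mass at least $2^{-n}$. We count the sets $\{x\in\mathcal X:|f(x)|\ge y\}$ with $f$ sparse. There are at most $(V+1)^{LQ}$ families $F$. For each of them, such a set is cut out by two halfspaces in dimension at most $Q$. By Sauer's lemma, a halfspace cuts out one of at most $(|\mathcal X|+1)^{Q+1}$ subsets. The total is $\exp(\tilde O(Q))$.

For each level $i=0,\dots,n$, draw $G2^i$ independent documents from $\mu$. A set of measure at least $2^{-i}$ contains at least $G/2$ of them, except with probability $e^{-G/8}$. Hence, for some integer $G$ with $Q\le G=\tilde O(Q)$, we can fix a draw in which this holds for all the sets just counted and all levels.

List the drawn documents as $x_j$, and give those of level $i$ the weight $\sigma_j=1/(G2^i)$. Then $\sum_j\sigma_j=n+1$ and $\sum_j\sigma_j^2\le2/G$. Write $\|f\|^2=\sum_j\sigma_j^2f(x_j)^2$.

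For sparse $f$, let $y_i$ be the largest $y$ with $\mu\{|f|\ge y\}\ge2^{-i}$. Level $i$ shows that $2^{-i}y_i\le\sqrt{2G}\,\|f\|$. Also, $y_n$ is the maximum of $|f|$ on the support of $\mu$, and $\mu\{|f|>y_{i-1}\}<2^{1-i}$. Therefore

$$\mathbb E_\mu|f|\le\sum_{i=0}^n2^{1-i}y_i\le2(n+1)\sqrt{2G}\,\|f\|.$$

Combining this with (14) and (15), for small $\epsilon$,

$$\Big|\sum_x\nu(x)f(x)\Big|\le3\delta W\le\tilde O(\delta\sqrt Q)\,\|f\|\le\|f\|/10.$$

For each family $F$ of at most $Q$ queries, the Riesz representation theorem now gives a vector $h^F$ such that

$$\sum_jh^F_j\,\mathbf 1[S\subseteq x_j]=\nu\{x:x\supseteq S\}\quad(S\in F),\qquad\sum_j(h_j^F/\sigma_j)^2\le\frac1{100}. \tag{16}$$

We take the solution of least norm, which is rational because all the data are rational.

#### 7.3.4 Two indistinguishable corpora

Let $H$ be a large integer for which $H\nu$ and the finitely many vectors $Hh^F$ are integral. Draw an integer vector $w$ with probability $P(w)$ proportional to $\exp(-\sum_jw_j^2/(2H^2\sigma_j^2))$. The corpus $D_\pm$ contains:

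1. $k$ copies of every $L$-set, ranked first in a fixed order, which fill every nonempty result list;
2. $H(|\nu(x)|\pm\nu(x))$ copies of every $x\in\mathcal X$;
3. $\lceil H\sigma_jL^2\rceil+w_j$ copies of every $x_j$.

As $H\to\infty$, the variables $w_j/(H\sigma_j)$ converge in law to independent standard normals, and there are $\exp(O(L^2))$ of them. So for large $H$, with probability at least $0.99$, all multiplicities are nonnegative and $|\sum_jw_j|\le10H/\sqrt G\le10\epsilon H$. In that event

$$|D_\pm|=N_0\pm H\nu(\mathcal X)+O(\epsilon H),$$

where $N_0=\tilde O(H)$ is a fixed number. Since $\nu(\mathcal X)\ge\epsilon^{1-\zeta}/2$, comparing an estimate of relative error $\epsilon$ with $N_0$ reveals the sign. A correct algorithm would therefore identify a uniform sign with probability at least $0.66$.

Now fix a deterministic algorithm with at most $Q$ queries. Define its answers by linearity even when a multiplicity is negative. Consider a complete answer sequence, with query family $F$. Let $\Omega$ be the set of $w$ that produce it when the term $\pm\nu$ is omitted from the corpus. By (16), the corpus $D_\pm$ produces it exactly when $w\pm Hh^F\in\Omega$. By Cauchy–Schwarz, its two probabilities $P_+$ and $P_-$ satisfy

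$$\sqrt{P_+P_-}\ \ge\ \sum_{w\in\Omega}\sqrt{P(w-Hh^F)\,P(w+Hh^F)}\ \ge\ e^{-1/200}P(\Omega).$$

The sets $\Omega$ partition the values of $w$, so the sum of $\sqrt{P_+P_-}$ over all answer sequences is at least $e^{-1/200}$. The two distributions of answers are thus at total variation distance at most $\sqrt{1-e^{-1/100}}\le0.1$. The sign is identified with probability at most $0.55$, and averaging over the coins gives the same bound for randomized algorithms. This contradiction proves the theorem. $\square$
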